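# Minimax Inference On A Treatment Effect Under Monotone Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a treatment effect can be estimated when the outcome regressions and the propensity score are monotone in each of $d\ge3$ continuous confounders but need not be smooth. We assume a bounded response, overlap, and a covariate density bounded above and away from zero on a cube. Three minimax exponents arise. For the average treatment effect the exponent is $1/d$, even if the density is known to be uniform. For the variance weighted effect it is $1/d$ in general, but $(2d+1)/\{d(d+2)\}$ if the density is Lipschitz. For a constant effect it is $\min\{1/2,(3d+4)/(d+2)^2\}$, with no smoothness of the density. The last exponent is attained by a Mantel–Haenszel estimator that discards regions where a training sample finds the regressions steep. If the effect is not constant, this estimator attains the same rate for an average effect with data-dependent weights. It yields asymptotically honest confidence intervals that involve no smoothness constants.

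**Keywords:** Minimax; Monotonicity; U-statistics; Partially linear model; Honest confidence intervals

## 1. Introduction

We study the estimation of the effect of a binary treatment $A$ on a response $Y\in[0,1]$ from $N$ iid copies of $(Y,A,X)$. The vector $X\in[0,1]^d$ of confounders has density $f$. Write

$$\mu_a(x)=E[Y|A=a,X=x],\qquad p(x)=E[A|X=x],\qquad b(x)=E[Y|X=x].$$

If there is no unmeasured confounding, $\gamma=\mu_1-\mu_0$ is the conditional treatment effect. Its usual summaries are the average effect and the variance weighted effect,

$$\chi=E[\gamma(X)],\qquad \tau=\frac{E[var(A|X)\gamma(X)]}{E[var(A|X)]}=\frac{E[cov(Y,A|X)]}{E[var(A|X)]}.$$

When $\gamma$ is constant, both equal the coefficient in the partially linear model of Robinson (1988).

Li et al. (2011) constructed point and interval estimators of $\tau$ when $b$, $p$ and $f$ lie in known Hölder balls. They pointed out that the data cannot supply these balls, and asked whether there is any measure of regularity about which subject matter experts could state their opinions. Monotonicity is a natural candidate. A clinician may be confident that risk increases with age and blood pressure while having no view on its derivatives. Monotonicity also allows the jumps that treatment guidelines create. We ask what inference this assumption supports.

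Call a function on $[0,1]^d$ *monotone* if it becomes nondecreasing in every coordinate after some coordinates are reflected. The reflections need not be known and may differ between functions. Fix $\kappa\in(0,1/4]$. Our model $\mathcal M$ assumes that

$$\mu_0,\ \mu_1,\ p\ \text{ are monotone},\qquad \kappa\le p\le1-\kappa,\qquad \kappa\le f\le1/\kappa .$$

Three submodels each add one restriction. In $\mathcal M_{unif}$, $f\equiv1$. In $\mathcal M_{Lip}$, $f$ is Lipschitz with constant $1/\kappa$. In $\mathcal M_{const}$, $\gamma$ is constant. For a functional $\phi$ and a model $\mathcal M'$, let $R_N(\phi,\mathcal M')=\inf_{\hat\phi}\sup_{\mathcal M'}E|\hat\phi-\phi|$. Define

$$\rho_1=\frac1d,\qquad \rho_2=\frac{2d+1}{d(d+2)},\qquad \rho_3=\frac{3d+4}{(d+2)^2}.$$

**Theorem 1.** *Let $d\ge3$. For large $N$:*

*(i) $N^{-\rho_1}e^{-C\sqrt{\log N}}\lesssim R_N(\chi,\mathcal M_{unif})\le R_N(\chi,\mathcal M)\lesssim N^{-\rho_1}$. The same two bounds hold for $R_N(\tau,\mathcal M)$.*

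*(ii) $R_N(\tau,\mathcal M_{unif})\asymp R_N(\tau,\mathcal M_{Lip})\asymp N^{-\rho_2}$.*

*(iii) $N^{-1/2}+N^{-\rho_3}(\log N)^{-8}\lesssim R_N(\tau,\mathcal M_{const}\cap\mathcal M_{unif})\le R_N(\tau,\mathcal M_{const})\lesssim N^{-1/2}+N^{-\rho_3}$.*

The resulting minimax exponents are as follows.

| | $d=3$ | $d=4$ | $d=5$ | large $d$ |
|---|---|---|---|---|
| Average effect | 1/3 | 1/4 | 1/5 | $1/d$ |
| Variance weighted effect, Lipschitz $f$ | 7/15 | 3/8 | 11/35 | $\sim2/d$ |
| Constant effect | 1/2 | 4/9 | 19/49 | $\sim3/d$ |

In first order theory, changing the weights of the estimand changes the asymptotic variance (Crump et al. (2006)). Over Hölder classes, $\chi$ and $\tau$ have the same minimax rate when the relevant covariate densities are smooth enough (Robins et al. (2008, 2009, 2017)). Constancy assumptions are known to help when the density is rough; see Robins et al. (2008, Section 4) and, for variance estimation, Aronow and Lopatto (2026) and Dobriban et al. (2026). In Theorem 1, both the weights and constancy change the exponent even with a known uniform density. With three confounders, a constant effect is root-$N$ estimable, whereas $\tau$ is not.

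Earlier semiparametric work under monotonicity includes models with scalar, additive or single index monotone components (Huang (2002), Cheng (2009), Xu and Otsu (2022)). Hore et al. (2025) use monotonicity to obtain valid tests of conditional independence. Multivariate monotone regression has squared error rate $N^{-1/d}$ (Han et al. (2019), Deng and Zhang (2020)), so the upper bound in (i) is to be expected. Cai and Low (2005) showed, in the Gaussian sequence model, that nonquadratic estimators of a quadratic functional can improve on quadratic ones over inhomogeneous classes. To our knowledge the exponents $\rho_2$ and $\rho_3$ are new.

Our estimators rest on the fact that the roughness of a monotone function can be bounded from data. Sections 2, 3 and 4 use this fact to treat parts (i), (ii) and (iii). Section 5 gives confidence intervals. The lower bounds are proved in the Appendix.

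Throughout, $u\lesssim v$ means $u\le Cv$, and $u\asymp v$ means $u\lesssim v\lesssim u$. Constants depend only on $d$ and $\kappa$, and $o_P$ statements are uniform over the model. We write $|Q|$ for the volume of $Q$ and $\|g\|$ for the $L_2$ norm of a function $g$.

## 2. The Limits of First Order Inference

### 2.1. Estimating Roughness

Let $\mathcal G=\{\mu_0,\mu_1,p\}$. For a cube $Q$, let $osc_Q$ be the sum over $g\in\mathcal G$ of $\sup g-\inf g$ on the closure of $Q$. Put

$$\bar p_Q=E[A|X\in Q],\qquad \bar\mu_{a,Q}=E[Y|A=a,X\in Q].$$

Each $\bar g_Q$ is a weighted average of $g$ over $Q$.

Consider a grid of cubes of side $w$, with $1/w$ an integer. Set $D_Q=3$ if $Q$ touches the boundary of $[0,1]^d$, and otherwise

$$D_Q=\sum_{g\in\mathcal G}\Big(\max_{Q'}\bar g_{Q'}-\min_{Q'}\bar g_{Q'}\Big),$$

where $Q'$ ranges over the $3^d$ grid cubes that touch $Q$. Let $\hat D_Q$ be the same quantity computed from the empirical averages in a training sample of size $n_0$. Empty averages are set to zero. Let $e_Q=\hat D_Q-D_Q$.

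**Lemma 2.** *For every $d\ge1$:*

*(a) If $Q$ is cut into $T^d$ equal cubes $c$, then $\sum_c|c|\,osc_c^2\le d\,|Q|\,osc_Q^2/T$.*

*(b) $osc_Q\le D_Q$ and $\sum_QD_Q\lesssim w^{1-d}$.*

*(c) $P(|e_Q|>x)\lesssim\exp(-n_0|Q|x^2/C)$. In particular $Ee_Q^2\lesssim1/(n_0|Q|)$.*

*The same holds with $\mathcal G=\{\mu_0,p\}$, and then $\mu_1$ need not be monotone.*

**Proof:** Fix $g$ and reflect so that it is nondecreasing. Its oscillation on a cube is the difference of its values at the upper and lower corners. The $T^d$ subcubes form at most $dT^{d-1}$ diagonal chains, along each of which these differences telescope. Summing over $g$ gives $\sum_c osc_c\le dT^{d-1}osc_Q$. Since $osc_c\le osc_Q$, (a) follows.

Let $Q$ be an interior cube. The values of $g$ on $Q$ lie between its averages on the lower and upper diagonal neighbours of $Q$. Hence $osc_Q\le D_Q$, which is trivial for boundary cubes. The contribution of $g$ to $D_Q$ is at most its oscillation on the concentric cube of side $3w$. These oscillations sum to at most $3$ along a diagonal chain. There are $O(w^{1-d})$ chains and boundary cubes, which proves (b).

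Given that $m$ observations enter an average, Hoeffding's inequality bounds the probability of an error exceeding $x$ by $2e^{-2mx^2}$. Errors never exceed $1$, and $m$ is binomial with mean at least $\kappa^2n_0|Q|$. Averaging over $m$ gives $2\exp(-n_0|Q|x^2/C)$. A union bound over at most $3^{d+1}$ averages proves (c). ∎

### 2.2. A Data-Dependent Partition

In the rest of this section and in Section 3, $d\ge3$ and the data are split into four samples of size $n=\lfloor N/4\rfloor$. The first is used to build an empirical analogue of the bracketing partition of Gao and Wellner (2007).

Choose $w$ to be a power of $1/2$ with $1\le nw^d<2^d$. A dyadic cube of side $2^rw$ is said to have height $r$. Put $t_r=2^{r/4-rd/2}$. Starting from $[0,1]^d$, split a cube of height $r\ge1$ into its $2^d$ children whenever $\hat D_Q>2t_r$, where $\hat D_Q$ refers to the grid of side $2^rw$. Let $\ell$ be the number of leaves of the resulting tree, and let $\Omega=\sum_{\text{leaves}}|Q|\,osc_Q^2$.

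Let $\hat\mu_0,\hat\mu_1,\hat p$ be the leaf averages from the second sample, with $\hat p$ truncated to $[\kappa,1-\kappa]$. Put $\hat b=(1-\hat p)\hat\mu_0+\hat p\hat\mu_1$.

**Lemma 3.** *In $\mathcal M$, $E\ell\lesssim w^{1-d}$, $E\Omega\lesssim w$, and $E\|\hat g-g\|^2\lesssim w$ for $g=\mu_0,\mu_1,p,b$.*

**Proof:** Let $\mathcal T$ be the nonrandom tree that splits a cube of height $r\ge 1$ when $D_Q>t_r$. By Lemma 2(b), the number of cubes of height $r$ that it splits is at most of order

$$(2^rw)^{1-d}/t_r=w^{1-d}2^{r(3/4-d/2)}\le w^{1-d}2^{-3r/4}.$$

The same bound therefore holds for the number of its nodes of height $r$. Since $|Q|t_r^2=w^d2^{r/2}$ at height $r$,

$$\#\mathcal T\lesssim w^{1-d},\qquad \sum_{Q\in\mathcal T}|Q|\,t_{r(Q)}^2\lesssim w. \tag{1}$$

Every leaf of the empirical tree either is a split node of $\mathcal T$ or lies within a leaf of $\mathcal T$.

If a split node $Q$ of $\mathcal T$ is an empirical leaf, then $osc_Q\le2t_r+|e_Q|$. Since $Ee_Q^2\lesssim t_r^2$, its expected contribution to $\Omega$ is $O(|Q|t_r^2)$.

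If $Q$ is a leaf of $\mathcal T$, then $osc_Q\le3t_r$, including when $r=0$. The empirical leaves within $Q$ thus contribute at most $9|Q|t_r^2$ to $\Omega$. Their number is at most $1+2^{rd}1\{|e_Q|>t_r\}$. This has bounded expectation, because $P(|e_Q|>t_r)\lesssim\exp(-2^{r/2}/C)$.

The first two claims now follow from (1). The last holds because $E\|\hat g-g\|^2\lesssim E\Omega+E\ell/n$. ∎

### 2.3. Convergence Rate of First Order Estimators

Let $\psi=E[cov(Y,A|X)]$. On the fourth sample define $\hat\varepsilon_i=Y_i-\hat b(X_i)$, $\hat\Delta_i=A_i-\hat p(X_i)$ and

$$\hat\psi_1=\frac1n\sum_i\hat\varepsilon_i\hat\Delta_i,\qquad 
\hat\chi_1=\frac1n\sum_i\Big[\hat\mu_1-\hat\mu_0+\frac{A(Y-\hat\mu_1)}{\hat p}-\frac{(1-A)(Y-\hat\mu_0)}{1-\hat p}\Big]_i .$$

An estimator of $\psi$ gives an estimator of $E[var(A|X)]$ when $(Y,\hat b)$ is replaced by $(A,\hat p)$. We truncate the latter below at $\kappa(1-\kappa)$ and estimate $\tau$ by the ratio. The error of the ratio is at most a constant times the sum of the two errors. Let $\hat\tau_1$ be the ratio obtained from $\hat\psi_1$.

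**Theorem 4.** *Let $d\ge3$.*

*(i) In $\mathcal M$, $E|\hat\chi_1-\chi|+E|\hat\tau_1-\tau|\lesssim N^{-1/d}$.*

*(ii) Both $R_N(\chi,\mathcal M_{unif})$ and $R_N(\tau,\mathcal M)$ are $\gtrsim N^{-1/d}e^{-C\sqrt{\log N}}$.*

**Proof:** Given the first two samples, each sample average has variance $O(1/n)$. Its bias is at most a constant times $\|\hat p-p\|\sum_{g\in\mathcal G}\|\hat g-g\|$. Lemma 3 gives (i). Part (ii) is proved in the Appendix. ∎

In these two problems, then, no higher order correction can improve the exponent. In the next two problems the exponent can be improved.

## 3. Second Order Estimation of the Variance Weighted Effect

### 3.1. The Estimator

We use the second order estimator of Li et al. (2011), with a basis learned from the data. Cut every leaf into $T^d$ equal cells $c$, so that there are $k=T^d\ell$ cells. Let $\hat f$ be an estimator of $f$ from the third sample, truncated to $[\kappa,1/\kappa]$. Write $F(c)=\int_cf$ and $\hat F(c)=\int_c\hat f$. Define

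$$K(x,x')=\sum_c\frac{1\{x\in c,\ x'\in c\}}{\hat F(c)},\qquad 
\hat\psi_2=\hat\psi_1-\frac1{n(n-1)}\sum_{i\ne j}\hat\varepsilon_iK(X_i,X_j)\hat\Delta_j .$$

Let $\hat\tau_2$ be the corresponding ratio estimator.

### 3.2. Bias and Variance

**Lemma 5.** *In $\mathcal M$, given the first three samples,*

$$|E\hat\psi_2-\psi|\lesssim\frac{\Omega}{T}+\|\hat b-b\|\,\|\hat p-p\|\,\|\hat f-f\|_\infty,\qquad var(\hat\psi_2)\lesssim\frac1n+\frac{k}{n^2}.$$

*The same holds with $(Y,b,\hat b)$ replaced by $(A,p,\hat p)$.*

**Proof:** Because $\hat b$ and $\hat p$ are constant on cells, the bias equals

$$\sum_cF(c)\,cov\{b(X),p(X)|X\in c\}+\sum_cF(c)\Big(1-\frac{F(c)}{\hat F(c)}\Big)E[b-\hat b|X\in c]\,E[p-\hat p|X\in c].$$

The oscillations of $b$ and $p$ on $c$ are at most $osc_c$, so Lemma 2(a) bounds the first sum. The Cauchy–Schwarz inequality bounds the second. The residuals are bounded, $\sup_xEK(x,X)\lesssim1$, and $EK(X_1,X_2)^2\lesssim k$. The Hoeffding decomposition then gives the variance bound. ∎

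### 3.3. Convergence Rate

**Theorem 6.** *Let $d\ge3$.*

*(i) Take $T=\lceil w^{-(d-1)/(d+2)}\rceil$, and let $\hat f$ be a truncated histogram with side of order $(\log n/n)^{1/(d+2)}$. Then $E|\hat\tau_2-\tau|\lesssim N^{-\rho_2}$ in $\mathcal M_{Lip}$.*

*(ii) $R_N(\tau,\mathcal M_{unif})\gtrsim N^{-\rho_2}$.*

**Proof:** Lemmas 3 and 5 and the independence of the samples give

$$E|\hat\tau_2-\tau|\lesssim w/T+wE\|\hat f-f\|_\infty+n^{-1/2}+T^{d/2}w^{(d+1)/2}.$$

The first and last terms have order $w^{(2d+1)/(d+2)}\asymp N^{-\rho_2}$, and $\rho_2<1/2$. By the Lipschitz condition and Bernstein's inequality, $E\|\hat f-f\|_\infty\lesssim(\log n/n)^{1/(d+2)}\lesssim1/T$. This proves (i). Part (ii) is proved in the Appendix. ∎

With a fixed grid of side $h$, the truncation bias can be of order $h$. Balancing it against the standard error gives only the exponent $2/(d+2)<\rho_2$.

## 4. A Screened Mantel–Haenszel Estimator

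To estimate $\chi$ or $\tau$ one must deal with every part of the covariate space. A constant effect can be estimated wherever confounding is easiest to remove.

In this section and the next, $d\ge1$ and $\mathcal G=\{\mu_0,p\}$. We work in the larger model $\mathcal M^+$, which is $\mathcal M$ without the assumption that $\mu_1$ is monotone.

### 4.1. The Estimator

Split the data into a training sample of size $n_0$ and an estimation sample of size $n=N-n_0\ge2$. Fix $\delta\in(0,1/2]$ and an integer $T\ge1$.

1. Partition $[0,1]^d$ into blocks $Q$ of side $w=1/\lceil n_0^{1/(d+2)}\rceil$.
2. Retain the $\lceil(1-\delta)w^{-d}\rceil$ blocks with the smallest $\hat D_Q$.
3. Cut each retained block into strata $c$ of side $h=w/T$.

In stratum $c$, let $n_{ac}$ be the number of estimation subjects with $A=a$ and $\bar Y_{ac}$ their mean response. Put $n_c=n_{0c}+n_{1c}$. Summing over strata with $n_{0c}n_{1c}>0$, define

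$$V=\sum_c\frac{n_{1c}n_{0c}}{n_c},\qquad \hat\tau_3=\frac1V\sum_c\frac{n_{1c}n_{0c}}{n_c}(\bar Y_{1c}-\bar Y_{0c}).$$

This is the Mantel–Haenszel risk difference (Greenland and Robins (1985)) on the retained strata. Comparing subjects within small cubes to avoid estimating $f$ follows Robins et al. (2008, Section 4). The gain in rate comes from the screening in step 2.

Give a treated subject in stratum $c$ the weight $W_i=n_{0c}/(n_cV)$, and all other subjects weight zero. If $V=0$, set $\hat\tau_3=0$ and $W_i=1/n$. The weights are nonnegative and sum to one. Our target is

$$\tau_W=\sum_iW_i\gamma(X_i),$$

which equals $\tau$ when the effect is constant.

### 4.2. Bias and Variance

Put $n_e=\min(n,n^2h^d)$ and $\beta=wh/\delta^2$.

**Theorem 7.** *In $\mathcal M^+$, $E|\hat\tau_3-\tau_W|\lesssim\beta+n_e^{-1/2}$.*

**Proof:** At least $\delta w^{-d}$ blocks have $\hat D_Q$ no smaller than the largest retained value. By Lemma 2(b), that value is at most

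$$\delta^{-1}w^d\sum_Q\hat D_Q\le\delta^{-1}\Big(Cw+w^d\sum_Q|e_Q|\Big).$$

Also $osc_Q\le\hat D_Q+|e_Q|$ and $Ee_Q^2\lesssim w^2$. Hence $E\sum_{\text{retained}}|Q|\,osc_Q^2\lesssim w^2/\delta^2$, and Lemma 2(a) gives

$$E\sum_c|c|\,osc_c^2\lesssim\beta. \tag{2}$$

Let $M$ be the orthogonal projection on $\mathbb R^n$ that centres a vector within each stratum and sets the coordinates of all other subjects to zero. Identify functions with their vectors of sample values, and put $\varepsilon_i=Y_i-\mu_{A_i}(X_i)$. Then $V=A^TMA$ and $V\hat\tau_3=A^TMY$, so

$$V(\hat\tau_3-\tau_W)=A^TM\varepsilon+(A-p)^TM\mu_0+p^TM\mu_0. \tag{3}$$

Condition on the training sample. Since $n_c$ is binomial with mean of order $nh^d$,

$$E(n_c-1)_+\asymp\min(nh^d,n^2h^{2d})=n_e|c|.$$

For $Z$ equal to $A$, $p(X)$ or $\mu_0(X)$,

$$E[Z^TMZ]=\sum_cE(n_c-1)_+\,var(Z|X\in c).$$

Thus $EV\asymp n_e$, by overlap and because at least half the volume is retained. Deleting one subject changes $V$ by at most $1$, and changes it only if that subject shares a stratum with another. The Efron–Stein inequality gives $var(V)\lesssim n\min(1,nh^d)=n_e$. Hence, for a suitable $C$,

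$$P(V<n_e/C)\lesssim1/n_e. \tag{4}$$

Now average over the training sample. By (2), $E[p^TMp]+E[\mu_0^TM\mu_0]\lesssim n_e\beta$. The matrix $M$ depends only on the training sample and the covariates. Given these, the $A_i-p(X_i)$ are independent and centred. Therefore

$$E|p^TM\mu_0|\lesssim n_e\beta,\qquad E\{(A-p)^TM\mu_0\}^2\lesssim n_e\beta. \tag{5}$$

Given also the treatments, $A^TM\varepsilon$ is centred with variance at most $V/4$. Finally $|\hat\tau_3-\tau_W|\le2$, so we may assume $n_e\ge1$. Then (3)–(5) bound the risk by a multiple of $n_e^{-1/2}+(\beta/n_e)^{1/2}+\beta+n_e^{-1}$, which is of order $\beta+n_e^{-1/2}$. ∎

### 4.3. Convergence Rate

Take

$$n_0=\lfloor N/2\rfloor,\qquad \delta=1/2,\qquad T=\lceil w^{-d/(d+2)}\rceil. \tag{6}$$

Then $\beta\asymp(n^2h^d)^{-1/2}\asymp N^{-\rho_3}$, and Theorem 7 gives the upper bound in Theorem 1(iii). This tuning depends only on $N$ and $d$. The lower bound $N^{-1/2}$ already holds in the parametric submodel with binary $Y$ and constant $\mu_0,\mu_1,p,f$.

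#### 4.3.1. The regular case, $d\le3$

Here $\rho_3>1/2$. With different tuning the estimator has the influence function of Robinson's estimator, although $\mu_0$, $p$ and $f$ may all be discontinuous.

**Lemma 8.** *Let $d\le3$, $n_0=\lceil N/\log N\rceil$, $\delta=1/\log N$ and $h\asymp(\log N/N)^{1/d}$. In $\mathcal M_{const}$,*

$$N^{1/2}(\hat\tau_3-\tau)=N^{-1/2}\sum_{i=1}^N\frac{\{A_i-p(X_i)\}\{Y_i-\tau A_i-\mu_0(X_i)\}}{E[var(A|X)]}+o_P(1).$$

**Proof:** For large $N$ we have $n_e=n$. Also $\beta=o(N^{-1/2})$, because $1/d+1/(d+2)>1/2$. By (5), the last two terms of (3) are $o_P(n^{1/2})$.

Next, $MA-(A-p)=Mp-(I-M)(A-p)$. The expected squared length of this vector is at most

$$E[p^TMp]+E\,tr(I-M)\lesssim n\beta+h^{-d}+n\delta=o(n).$$

Hence $A^TM\varepsilon=(A-p)^T\varepsilon+o_P(n^{1/2})$ and $V/n=E[var(A|X)]+o_P(1)$. The result follows since $n/N\to1$. ∎

#### 4.3.2. The irregular case, $d\ge4$

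Here $\rho_3<1/2$. The next theorem, proved in the Appendix, completes the proof of Theorem 1.

**Theorem 9.** *Let $d\ge3$. There are numbers $\Delta_N\gtrsim N^{-\rho_3}(\log N)^{-8}$ and two sequences of priors on $\mathcal M_{const}\cap\mathcal M_{unif}$ with the following properties. Under the first, $Y$ and $A$ are independent given $X$. Under the second, $\gamma\equiv-\Delta_N$. The total variation distance between the two marginal laws of the sample tends to zero.*

A constant effect is therefore root-$N$ estimable if and only if $d\le3$. Moreover, all weighted averages of a constant $\gamma$ coincide. Thus no choice of weights, even a data-dependent one, gives an estimand with a better minimax exponent in $\mathcal M^+$ than $\tau_W$.

The idea of the proof is as follows. A jump of height $w$ in a block of side $w$ is at the noise level, so screening cannot find it. Along the jump, monotonicity permits arbitrary fluctuations of height $w$ in a layer of thickness $h$. These create confounding of order $w^2(h/w)=wh$.

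The difficulty is that this confounding occurs only at the jump, about whose location the data carry some information. It must imitate an effect that is the same everywhere. We achieve this by combining jumps of different heights with signed weights that extrapolate to height zero.

## 5. Confidence Intervals

Let $z_{\alpha/2}$ be the upper $\alpha/2$ quantile of the standard normal distribution, and put

$$\mathcal C=\hat\tau_3\pm\frac{z_{\alpha/2}}{2\sqrt V}.$$

**Theorem 10.** *If $n_e\to\infty$ and $n_e\beta^2\to0$, then*

$$\liminf_{N\to\infty}\ \inf_{\mathcal M^+}P(\tau_W\in\mathcal C)\ge1-\alpha,$$

*and $\mathcal C$ has length $O_P(n_e^{-1/2})$.*

**Proof:** By (3)–(5), $V^{1/2}(\hat\tau_3-\tau_W)=V^{-1/2}A^TM\varepsilon+o_P(1)$, and $V\gtrsim n_e$ with probability tending to one. Condition on the training sample, the covariates and the treatments. Then $A^TM\varepsilon$ is a sum of independent centred terms bounded by $1$, with total variance $s^2\le V/4$.

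If $s^2\le V^{1/2}$, Chebyshev's inequality shows that $V^{-1/2}A^TM\varepsilon$ is negligible. Otherwise, the Berry–Esseen theorem shows that its distribution function is within $CV^{-1/4}$ of that of a centred normal with variance at most $1/4$. Both cases give the coverage claim. The length follows from (4). ∎

For $d\le3$, the tuning of Lemma 8 gives length $O_P(N^{-1/2})$. For $d\ge4$, use (6) with $T$ multiplied by $\lceil\log N\rceil$. This gives length $O_P(N^{-\rho_3}(\log N)^{d/2})$. Neither interval requires $\kappa$, the directions of monotonicity, or a smoothness constant.

For $\alpha<1/2$ the second length is optimal up to logarithms. Indeed, by Theorem 9, any interval that is asymptotically honest over $\mathcal M_{const}$ contains both $0$ and $-\Delta_N$ with probability at least $1-2\alpha-o(1)$ under the first prior.

## 6. Discussion

Monotonicity can replace Hölder bounds as a basis for inference on a treatment effect, and it makes the choice of estimand matter for the rate. For large $d$, the exponent roughly doubles on passing from $\chi$ to $\tau$ when $f$ is Lipschitz. It roughly triples on passing to $\tau_W$, with no smoothness of $f$. The estimators need only sums within cubes, so no large matrix has to be inverted.

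There are limitations. When the effect varies, $\tau_W$ describes a subpopulation chosen by the data. Each direction of monotonicity must hold throughout the covariate space. Our constants grow with $d$ and have not been optimized.

We also leave three questions open: the logarithmic factor in Theorem 1(iii) for $d\ge4$, the subpolynomial factor in Theorem 1(i), and the full dependence of the rate for $\tau$ on the smoothness of $f$.

## Appendix: Proofs of the Lower Bounds

We use the method of two priors (Tsybakov (2009), Section 2.7.4). Suppose that under two priors a functional lies, with probability tending to one, in two sets at distance $\Delta$. If the marginal laws of the sample are within total variation distance $1/2$, then the minimax risk is $\gtrsim\Delta$.

Index the half-open cubes of a grid by $i\in\{0,1,\dots\}^d$, and call $|i|=i_1+\dots+i_d$ the *level* of a cube. If $x\le x'$ coordinatewise, then either the two points lie in the same cube or the level of $x'$ is strictly greater. This gives the following criterion, familiar from Gao and Wellner (2007).

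(L) *A function is nondecreasing if it is nondecreasing on each cube and its values on each level do not exceed its values on higher levels.*

### A.1. A family of distributions

Let $Y$ be binary. For $u:[0,1]^d\to[-1/4,1/4]$ put

$$P(Y=y,A=a|X=x)=\{1+2u(x)(y+a-1)\}/4 .$$

Then

$$p=\frac{1+u}2,\qquad \mu_0=\frac1{2(1-u)},\qquad \mu_1=\frac{1+2u}{2(1+u)},$$

all of which increase with $u$. Moreover,

$$\chi=1-\int\frac{f}{1-u^2},\qquad \tau=-\frac{I}{1-I},\qquad I=\int u^2f .$$

In particular $|d\tau/dI|\ge1$.

On a grid of side $w$, call the cubes of level $1/w-1$ *free*. Their number has order $w^{1-d}$. Set $u=-1/4$ on lower levels and $u=1/4$ on higher levels, with $f=1$ on both. By (L), $u$ is nondecreasing whenever it is nondecreasing on each free cube.

### A.2. Proof of Theorem 4(ii)

We match moments as in Lepski et al. (1999); see Zeng et al. (2024) for treatment effects with discrete covariates. Let

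$$r=2\lceil\sqrt{\log N}\rceil,\qquad 1/w=\lceil(2Ne^{\sqrt{\log N}})^{1/d}\rceil .$$

Put $\xi=j/(4r)$, where $j$ is binomial$(r,1/2)$ conditioned to be even under one prior and odd under the other. For smooth $\varphi$, the two means of $\varphi(\xi)$ differ by

$$2^{1-r}\sum_{j=0}^r(-1)^j\binom rj\varphi\Big(\frac j{4r}\Big)=2^{1-r}(4r)^{-r}\varphi^{(r)}(x)$$

for some $x\in[0,1/4]$. Thus all moments of order less than $r$ agree. For $\varphi(x)=1/(1-x^2)$ we have $\varphi^{(r)}(x)\ge r!$, so the difference is at least $(8e)^{-r}$.

For $\chi$, call each free cube a *unit*, and set $f=1$ and $u=\xi$ on it. For $\tau$, group the free cubes into units of two. Set $f=1+\xi$ on one cube and $f=1-\xi$ on the other, with $u=1/(8f)$ on both. An unpaired cube has $f=1$ and $u=0$. In both cases different units receive independent copies of $\xi$.

Each unit contributes a fixed nonzero multiple of $w^d/(1-\xi^2)$ to $\chi$ or to $I$, respectively. The prior means of this functional therefore differ by $\gtrsim w(8e)^{-r}$. Its prior standard deviations are $O(w^{(d+1)/2})$, which is of smaller order.

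The probability of each unit is fixed, and the joint density of $(Y,A,X)$ on it is affine in $\xi$. Given the numbers of observations in the units, the two marginal laws therefore agree unless some unit contains at least $r$ observations. This has probability at most $w^{-d}(2Nw^d)^r\le w^{-d}N^{-2}\to0$. The risk is thus $\gtrsim w(8e)^{-r}\gtrsim N^{-1/d}e^{-C\sqrt{\log N}}$. ∎

### A.3. Proof of Theorem 6(ii)

Take $f\equiv1$ and $1/w=\lceil N^{1/d}\rceil$. Cut each free cube into $(2T)^d$ subcubes, indexed by $j$. Independently in each free cube, draw $\omega$ uniformly from $\{T,\dots,2T-1\}$. Set $u=-1/4$ where $|j|<\omega$ and $u=1/4$ where $|j|>\omega$.

On the subcubes with $|j|=\omega$, the first prior sets $u=0$. The second gives them independent, equally likely values $\pm1/4$. By (L), both priors are supported on $\mathcal M_{unif}$.

Under the second prior $I=1/16$. Level $\omega$ contains $\gtrsim T^{d-1}$ subcubes, so under the first $1/16-I\gtrsim w/T$.

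Condition on the covariates, which makes the free cubes independent. Consider one containing $m$ observations, of which $R$ pairs share a subcube. Let $q_0,q_1$ be the two marginal densities of their responses and treatments, relative to the uniform law.

The density of one observation is affine in $u$ and lies in $[1/2,3/2]$. Given $\omega$, the two laws therefore agree unless level $\omega$ contains one of the $R$ pairs. Hence

$$|q_1-q_0|\le(3/2)^mR/T,\qquad q_0\ge2^{-m}.$$

The chi-squared divergence is at most $(9/2)^mR^2/T^2$.

Now $R^2\le m^2R$ and $E[R|m]\le m^2T^{-d}$, and $m$ is binomial with mean at most $1$. The expected divergence is thus $O(T^{-d-2})$. Summing over the free cubes, the Kullback–Leibler divergence between the laws of the sample is $O(w^{1-d}T^{-d-2})$.

Take $T=\lceil Cw^{-(d-1)/(d+2)}\rceil$ with $C$ large. By Pinsker's inequality the total variation distance is at most $1/2$. The separation is of order $w/T\asymp N^{-\rho_2}$. ∎

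### A.4. Proof of Theorem 9

The correlated sign perturbations below follow Robins et al. (2009), and the use of polynomial duality follows Lepski et al. (1999). Aronow and Lopatto (2026) also absorb signed moment corrections into priors, using a rough covariate density to do so. Here the density is uniform, and the corrections are carried by a random sequence of jumps.

Set

$$\frac1w=\lceil N^{1/(d+2)}\rceil,\quad \lambda=Nw^d,\quad T=\lceil w^{-d/(d+2)}\rceil,\quad J=\lceil\log_2N\rceil,\quad \eta=\frac w{16dJ}.$$

Note that $\lambda w^2\le1$.

**Step 1: Parametrization.** Let $Y$ be binary, and recode $y=2Y-1$ and $a=2A-1$. Take nondecreasing functions $B,P:[0,1]^d\to[0,1/8]$ and a number $\tau\in[-1/8,0]$. Given $X$, let $(y,a)$ have density

$$q=(1+aP)\big[1+y\{B+\tau(a-P)\}\big]=(1+aP)(1+yB)+\tau ya(1-P^2)$$

relative to the uniform law on $\{-1,1\}^2$. Then $p=(1+P)/2$ and $\gamma\equiv\tau$. Both outcome regressions are nondecreasing because $\tau\le0$. With $f\equiv1$ the law belongs to $\mathcal M_{const}\cap\mathcal M_{unif}$. Also $q\ge1/2$, and

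$$\partial_\tau q=(1-P^2)\,\partial_B\partial_Pq. \tag{7}$$

**Step 2: A signed measure.** Put $\epsilon=1/(4J^2)$ and $Z=[\epsilon,1]\times[-\epsilon,\epsilon]^2$, with points $z=(z_0,z_1,z_2)$.

Let $\varphi$ be a univariate polynomial of degree at most $J$. Markov's inequality $\sup_{[0,1]}|\varphi'|\le2J^2\sup_{[0,1]}|\varphi|$ implies $|\varphi(0)|\le2\sup_{[\epsilon,1]}|\varphi|$. Bernstein's inequality gives $|\varphi'(0)|\le(J/\epsilon)\sup_{[-\epsilon,\epsilon]}|\varphi|$. Hence every polynomial $F(z)$ of degree at most $J$ satisfies

$$|\partial_{z_1}\partial_{z_2}F(0)|\le32J^6\sup_Z|F|.$$

By finite dimensional duality, there is a finitely supported signed measure $\nu$ on $Z$, with total variation $\|\nu\|\le32J^6$, such that

$$\int F\,d\nu=\partial_{z_1}\partial_{z_2}F(0)\qquad\text{whenever }\deg F\le J. \tag{8}$$

Taking $F=1$ and $F=z_1z_2$ shows that $\nu(Z)=0$ and $\|\nu\|\ge1$.

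**Step 3: Moves.** Partition $[0,1]^d$ into blocks of side $w$. On the block with index $i$, start from $B=P=|i|w/(8d)$. Cut the block into $T^d$ subcubes, indexed by $j$. They occupy $\Lambda=d(T-1)+1$ levels.

A *move* is a triple $e=(\omega,s,z)$ consisting of a level $\omega$, signs $s=(s_j)$, and a point $z\in Z$. Let $H_j$ equal $0$, $1$ or $2$ according as $|j|$ is less than, equal to, or greater than $\omega$. The move replaces the current values $B_j,P_j$ on subcube $j$ by

$$B_j+\eta\big[z_0H_j+z_1(1-P_j^2)s_j1\{|j|=\omega\}\big],\qquad 
P_j+\eta\big[z_0H_j+z_2s_j1\{|j|=\omega\}\big].$$

Since $|z_1|,|z_2|\le z_0$, each increment is $0$ below level $\omega$, lies in $[0,2\eta z_0]$ on it, and equals $2\eta z_0$ above it. By (L) the increments are nondecreasing.

A sequence of at most $J$ moves adds at most $2J\eta=w/(8d)$. By (L) again, applying any such sequence in each block leaves $B$ and $P$ nondecreasing on $[0,1]^d$, with values in $[0,1/8]$.

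A *random move* has independent components, with $\omega$ and $s$ uniform and $z$ drawn from $|\nu|/\|\nu\|$. Write $E_e$ for expectation over a random move, and $\sigma(e)$ for the sign of $\nu$ at $z$. Then $E_e\sigma(e)=0$.

**Step 4: A signed move imitates a change in $\tau$.** Consider a block containing $m\le2\lambda$ observations. Let $L=\prod_{i\le m}q_i$ be their density relative to the uniform law of their locations, responses and treatments. Let $L^e$ be the density after a move $e$, with $\tau$ unchanged. Put

$$c_*=\frac{\eta^2}{\Lambda\|\nu\|}.$$

We claim that, uniformly in $\tau$ and in the current values of $B$ and $P$,

$$E_e[\sigma(e)L^e]=c_*\partial_\tau L+LS,\qquad \int S^2L\lesssim c_*^2\lambda^2T^{-d}+4^{-J}. \tag{9}$$

Fix $(\omega,s)$. Then $F(z)=L^e$ is a polynomial in $z$ with $F(0)=L$. For complex $z$ with $\max_l|z_l|\le2$, the one-observation factor $q_z$ still integrates to one, and $|q_z-q|\lesssim\eta$. Therefore

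$$\int\frac{|F(z)|^2}L=\Big(1+\int\frac{|q_z-q|^2}q\Big)^m\le e^{Cm\eta^2}\lesssim1.$$

For $z\in Z$, apply Cauchy's estimate to $t\mapsto F(tz)$ on $|t|=2$. It shows that the homogeneous part of $F$ of degree $r$ has norm $O(2^{-r})$ in $L_2(1/L)$. By (8), the function

$$\frac1{\|\nu\|}\Big\{\int F\,d\nu-\partial_{z_1}\partial_{z_2}F(0)\Big\}$$

has norm $O(2^{-J})$ in that space.

Let $j_i$ be the subcube of observation $i$. The average of $s_{j_i}s_{j_l}1\{|j_i|=|j_l|=\omega\}$ over $(\omega,s)$ is $1\{j_i=j_l\}/\Lambda$. By the product rule and (7), the average of $\partial_{z_1}\partial_{z_2}F(0)$ is thus $(\eta^2/\Lambda)(\partial_\tau L+LU)$, where

$$U=\sum_{i\ne l}1\{j_i=j_l\}(1-P_{j_i}^2)\,\frac{\partial_Bq_i}{q_i}\,\frac{\partial_Pq_l}{q_l}.$$

The scores in $U$ are bounded. Given the locations, they are centred and independent across observations. Hence $\int U^2L\lesssim m^2T^{-d}$, which proves (9).

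**Step 5: A path of priors.** For $0\le\theta\le1/4$, define a prior $\Pi_\theta$ on sequences of moves in one block. The length $k\in\{0,\dots,J\}$ has probability $\pi_k\propto2^{-k}$. Given $k$, the sequence has density

$$G_\theta(e_1,\dots,e_k)=\sum_{r=0}^k\frac{(2\theta)^r}{r!}\prod_{l=k-r+1}^k\sigma(e_l)$$

relative to $k$ independent random moves. This is a probability density, since it is at least $2-\exp(1/2)>0$ and has mean one.

For $k\ge1$ we have $2\pi_k=\pi_{k-1}$ and

$$\partial_\theta G_\theta(e_1,\dots,e_k)=2\sigma(e_k)\,G_\theta(e_1,\dots,e_{k-1}).$$

Hence, for any function $\Phi$ of the sequence,

$$\frac d{d\theta}E_{\Pi_\theta}\Phi=E_{\Pi_\theta}\Big[1\{k<J\}\,E_e\{\sigma(e)\Phi(e_1,\dots,e_k,e)\}\Big]. \tag{10}$$

Apply the moves in order, use independent sequences in different blocks, and set $\tau=-c_*\theta$ everywhere. By Steps 1 and 3, this defines a prior on $\mathcal M_{const}\cap\mathcal M_{unif}$ for each $\theta$.

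**Step 6: The information about $\theta$ vanishes.** The block memberships of the observations have a law free of $\theta$. All block counts are at most $2\lambda$, except with probability at most $w^{-d}e^{-\lambda/3}\to0$. Condition on memberships with this property. The blocks are then independent.

In one block the marginal density is $\bar L_\theta=E_{\Pi_\theta}L$. Differentiate it using (9), (10) and $d\tau/d\theta=-c_*$. The terms in $\partial_\tau L$ cancel on $\{k<J\}$, leaving

$$\partial_\theta\bar L_\theta=E_{\Pi_\theta}\big[1\{k<J\}LS-1\{k=J\}c_*\partial_\tau L\big].$$

We have $\int(\partial_\tau L)^2/L\lesssim\lambda$ and $\pi_J\le2^{-J}$. By the Cauchy–Schwarz inequality, the Fisher information in the block is

$$\int\frac{(\partial_\theta\bar L_\theta)^2}{\bar L_\theta}\lesssim c_*^2\lambda^2T^{-d}+4^{-J}+2^{-J}c_*^2\lambda .$$

Now sum over the $w^{-d}$ blocks. Using $c_*\le\eta^2/T$, $\lambda w^2\le1$, $T^{d+2}\ge w^{-d}$ and $2^{-J}\le1/N$, the total information satisfies

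$$\mathcal I(\theta)\lesssim(\eta/w)^4+w^{-d}/N\to0$$

uniformly in $\theta$. The conditional total variation distance between the marginal laws at $\theta=0$ and $\theta=1/4$ is at most $\frac12\int_0^{1/4}\mathcal I(\theta)^{1/2}d\theta$. Hence the unconditional distance also tends to zero.

At $\theta=0$ we have $\tau=0$, so $Y$ and $A$ are independent given $X$. At $\theta=1/4$ the effect is $-\Delta_N$, where

$$\Delta_N=\frac{c_*}4\gtrsim\frac{w^2}{TJ^8}\asymp N^{-\rho_3}(\log N)^{-8}.\qquad∎$$
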